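\documentclass[reqno]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\dx}{{\mathrm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title[Gaussian cubes and the Euclidean algorithm]{Sections of high-dimensional Gaussian cubes and the Euclidean algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fodor and Gonz\'alez Merino found the limiting measure of the central diagonal hyperplane sections of $[-1,1]^n$ for the density proportional to $e^{-b\|x\|^2}$. We determine how far diagonal sections are from optimal in a fixed codimension $k$, for fixed $b\geq 1/2$ and all sufficiently large $n$. If $k$ divides $n$, then the maximal central section is a product of $k$ diagonal sections. Otherwise, we construct sections that are larger than all such products. Except for finitely many values of $b$, the maximal section is unique up to symmetry, and the number of its indecomposable factors is one of the remainders in the Euclidean algorithm for $n$ and $k$. An explicit recursion selects this remainder, which is $\gcd(n,k)$ when $b$ is large. We also find the maximal measure up to a factor $1+O(n^{-7/2})$.
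\end{abstract}

\maketitle

\section{Introduction and results}
Let $B^n_\infty=[-1,1]^n$, let $b>0$, and put $N_b=\int_0^1e^{-bt^2}\,\dx t$. We write $\gamma_n[b]$ for the probability measure on $B^n_\infty$ with density $(2N_b)^{-n}e^{-b\|x\|^2}$. The induced measure of the section by a linear subspace $H\subset\R^n$ is
\[
A(H)=(2N_b)^{-n}\int_{B^n_\infty\cap H}e^{-b\|x\|^2}\,\dx x,
\]
where $\dx x$ is the Lebesgue measure in $H$. If $H=H_1\oplus H_2$, where $H_1$ and $H_2$ lie in complementary nonzero coordinate subspaces, then we call the section a \emph{product}, and $A(H)=A(H_1)A(H_2)$. Otherwise it is \emph{indecomposable}. A \emph{diagonal section} is a central hyperplane section orthogonal to a main diagonal.

Let $X$ have law $\gamma_1[b]$, and set
\[
\sigma^2=\E X^2,\qquad \kappa=1-\frac{\E X^4}{3\sigma^4},\qquad G(t)=\E\cos(tX),\qquad I(s)=\frac{\sqrt s}{2\pi}\int_\R|G(t)|^s\,\dx t.
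\]
Then $0<\kappa<1$; see Lemma~\ref{lem:constants}. For even $n$, the diagonal section of $B_\infty^n$ has measure $I(n)$. Extending a theorem of Hensley \cite{H79}, Fodor and Gonz\'alez Merino \cite{FG} proved that the measure of the diagonal section tends to\footnote{Our normalization is that of the definition and the abstract in \cite{FG}. Formulas (1.1) and (1.2) there carry an additional factor $2$.}
\[
L=\frac1{\sqrt{2\pi}\,\sigma}=\sqrt{\frac b\pi}\left(1-\frac{e^{-b}}{N_b}\right)^{-1/2}.
\]

For the Lebesgue measure, Ball \cite{B86,B89} found the maximal sections when $\dim H$ divides $n$ or is at least $n/2$. Vu \cite{Vu} recently settled all cases: a maximal section is always a product of main diagonals of cubes whose dimensions differ by at most one. For $\gamma_n[b]$, general upper bounds are due to Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN}. Zvavitch \cite{Z} observed that the diagonal section beats Ball's hyperplane $(1,1,0,\dots,0)^\perp$ for large $b$. K\"onig and Koldobsky \cite{KK} showed that Ball's hyperplane is maximal in every dimension for $b<\lambda_0\approx0.196$, and that $\lambda_0$ cannot be increased. For hyperplane sections of $\ell_p$-balls, the corresponding dimension-free bound was obtained by Brazitikos and Eskenazis \cite{BE}. We know of no earlier determination of the maximal sections of Gaussian cubes in a fixed codimension $k\geq2$ and high dimension.

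Products of $k$ diagonal sections have measure tending to $L^k$ when all factors grow, and we shall see that $A(H)<L^k$ in codimension $k$ when $b\geq1/2$. In view of the Lebesgue case, one expects the most balanced such product to be maximal. For large $n$, this is true only if $k$ divides $n$.

To state the answer, we run the Euclidean algorithm
\[
r_{-1}=n,\quad r_0=k,\qquad r_{\nu-1}=a_\nu r_\nu+r_{\nu+1}\quad(0\leq\nu\leq D),
\]
where $r_D=\gcd(n,k)$ and $r_{D+1}=0$. The convergents $n_\nu/k_\nu$ of $n/k$ are given by
\begin{equation}\label{eq:convergents}
(n_\nu,k_\nu)=(n_{\nu-2},k_{\nu-2})+a_\nu(n_{\nu-1},k_{\nu-1}),
\end{equation}
with $(n_{-2},k_{-2})=(0,1)$ and $(n_{-1},k_{-1})=(1,0)$. Define
\begin{equation}\label{eq:t}
t_{-1}=0,\qquad t_0=\kappa,\qquad t_\nu=t_{\nu-2}+a_\nu\frac{t_{\nu-1}}{1-t_{\nu-1}},
\end{equation}
stopping at the first index $\ell$ for which $t_\ell\geq1$ or $\ell=D$. We call $b$ \emph{exceptional} if $\ell<D$ and $t_\ell=1$. Both notions depend on $n$ only through $r=r_1$, its residue modulo $k$.

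An $n\times k$ matrix $p$ is \emph{stochastic} if it is nonnegative and has row sums $1$. Put
\[
\cE(p)=\sum_{i=1}^k\Big(\sum_{j=1}^np_{ji}-\frac nk\Big)^2+\kappa\sum_{j=1}^n\Big(1-\sum_{i=1}^kp_{ji}^2\Big).
\]
Let $p^*$ minimize $\cE$ among stochastic matrices, and let $\cE_*=\cE(p^*)$.

\begin{theorem}\label{thm:main}
Fix integers $0\leq r<k$ and a number $b\geq1/2$ that is not exceptional. For all sufficiently large $n\equiv r\pmod k$, the subspace $H$ of codimension $k$ that maximizes $A(H)$ is unique up to the symmetries of $B^n_\infty$. The maximal section has exactly $r_\ell$ indecomposable factors:
\begin{itemize}
\item $r_\ell-r_{\ell+1}$ sections of codimension $k_\ell$ of $B_\infty^{n_\ell}$, and
\item $r_{\ell+1}$ sections of codimension $k_\ell+k_{\ell-1}$ of $B_\infty^{n_\ell+n_{\ell-1}}$.
\end{itemize}
Up to symmetry, $H$ has equations $\sum_jz_{ji}x_j=0$, $1\leq i\leq k$, where $z_{ji}=(p^*_{ji})^{1/2}+o(1)$ and all but at most $k-1$ rows of $z$ are standard basis vectors. If $r=0$, then the factors are diagonal sections.
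\end{theorem}

\begin{theorem}\label{thm:value}
Fix integers $0\leq r<k$ and any $b\geq1/2$. For $n\geq k$ with $n\equiv r\pmod k$, the number $\cE_*$ does not depend on $n$, and as $n\to\infty$,
\[
\max_{\operatorname{codim}H=k}A(H)=I(n/k)^k\exp\left\{-\frac{3\kappa}8\,\cE_*\,\frac{k^3}{n^3}+O(n^{-7/2})\right\}.
\]
The largest product of $k$ diagonal sections satisfies the same formula with $r(k-r)/k$ in place of $\cE_*$. If $r\neq0$, then $\cE_*\leq r(k-r)/k-(1-\kappa)/2$.
\end{theorem}

For example, if $b\geq1/2$, $k=2$ and $n=2q+1$ is large, then the maximal section is
\[
x_1+\dots+x_q=x_{q+1}+\dots+x_{2q}=\omega x_n,\qquad\text{where }\omega=2^{-1/2}+o(1).
\]

The dependence on $b$ can be read off from \eqref{eq:t}. Put $\kappa_0=1$. By induction, $t_\nu$ increases from $0$ to $\infty$ as $\kappa$ runs over $(0,\kappa_{\nu-1})$, so it equals $1$ at a single point $\kappa_\nu<\kappa_{\nu-1}$. Here $\kappa_1=1/(a_1+1)$ and $\kappa_2\leq1-2^{-1/2}$. As $b$ grows from $1/2$ to $\infty$, the number $\kappa$ decreases from $0.353\ldots$ to $0$. The exceptional values of $b$ are those at which it passes one of $\kappa_1,\dots,\kappa_{D-1}$. Thus the number of factors runs through all of $r_2,\dots,r_D$, preceded by $r_1$ if $a_1\geq2$. For $k=13$ and $r=5$, the codimension splits successively as
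\[
2+2+3+3+3,\qquad 3+5+5,\qquad 5+8,\qquad 13.
\]
Some restriction on $b$ is necessary: by \cite{KK}, both theorems fail for $b<\lambda_0$, even when $k=1$. We do not treat the range $\lambda_0\leq b<1/2$.

The argument has four steps. In Section~\ref{sec:bound}, we show that the coordinate vectors have almost equal distances from a maximal subspace. In Section~\ref{sec:matrix}, we minimize $\cE$; this is where the Euclidean algorithm enters. In Section~\ref{sec:expansion}, we identify $\cE$ in the third-order term of $\log A(H)$. In Section~\ref{sec:proof}, a concavity argument turns this asymptotic information into the exact decomposition. Throughout, $b\geq1/2$ and $k$ are fixed, constants may depend on them, and $\eps=k/n$.

\section{The dimension-free bound}\label{sec:bound}
Let $v_1,\dots,v_n\in\R^k$ be the columns of a matrix whose rows form an orthonormal basis of $H^\perp$. Put $x_j=\|v_j\|^2$, so that $\sum_jv_jv_j^T=\Id$ and $\sum_jx_j=k$. If $X_j$ are independent copies of $X$, then $A(H)$ is the density of $\sum_jX_jv_j$ at the origin. This density is even and log-concave, so it is continuous and maximal there. Let
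\[
F_0=k\log\big(I(1/\eps)/L\big).
\]

\begin{theorem}\label{thm:bound}
Every subspace $H$ of codimension $k$ satisfies $A(H)<L^k$. If $H$ is maximal, then
\[
\sum_j(x_j-\eps)^2=O(\eps^3)\qquad\text{and}\qquad\log\big(A(H)/L^k\big)=F_0+O(\eps^3).
\]
\end{theorem}

Write $m=\erf(\sqrt b)=2N_b\sqrt{b/\pi}$, $\delta=e^{-b}/N_b$, $S=1-\delta$ and $\sinc t=(\sin t)/t$. Integration by parts gives $2b\sigma^2=S$, $2b\,\E X^4=3\sigma^2-\delta$, $G(t)=O(1/t)$, and
\begin{equation}\label{eq:ode}
2b\,G'(t)=-t\big(G(t)-\delta\sinc t\big).
\end{equation}
Near the origin,
\begin{equation}\label{eq:psi}
\log G(t/\sigma)=-\frac{t^2}2+\psi(t),\qquad\psi(t)=-\frac\kappa8t^4+O(t^6),
\end{equation}
where $\psi$ is even and holomorphic. Since $|G(t)|<1$ for real $t\neq0$, there is $c>0$ with
\begin{equation}\label{eq:decay}
|G(t)|\leq(1+ct^2)^{-1/2}\qquad(t\in\R).
\end{equation}
Laplace's method now yields, for some constant $c_2$,
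\begin{equation}\label{eq:laplace}
\Psi(s):=\log\frac{I(s)}L=-\frac{3\kappa}{8s}+\frac{c_2}{s^2}+O(s^{-3}).
\end{equation}
Let $x_0=1/2$ if $b\leq4$, and $x_0=1/4$ if $b>4$.

\begin{lemma}\label{lem:constants}
Put $\Theta=m^2(1+1/S)$.
\begin{enumerate}
\item[(a)] The function $\kappa(b)$ decreases strictly to $0$, and $I(2)/L\leq\sqrt{2/\Theta}$.
\item[(b)] $\Theta>2.06$ for $1/2\leq b\leq1$, and $\Theta>2.02$ for $1\leq b\leq4$.
\item[(c)] $m^2(1+x_0\delta/S)>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the classical argument of crossing densities. Let $f_b$ be the density of $|X|/\sigma$, and let $f_\infty$ be its half-normal limit. Let $b<b'\leq\infty$. As $\sigma$ decreases in $b$, the difference $f_{b'}-f_b$ changes sign at most once on the support of $f_b$, and is then positive up to the end of the support of $f_{b'}$. It is orthogonal to $1$ and $t^2$, so its signs are $+,-,+$. Subtracting an affine interpolant at the two crossings shows that $\E\chi(X^2/\sigma^2)$ increases strictly in $b$ for strictly convex $\chi$. The choice $\chi(y)=y^2$ gives the claim about $\kappa$, and $\chi(y)=e^{-Sy/2}$ gives $\E e^{-bX^2}\leq(1+S)^{-1/2}$. By Plancherel's theorem, $I(2)=\sqrt{2S}\,Lm^{-1}\E e^{-bX^2}$, and (a) follows.

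(b) Let a dot denote $2b\,\dx/\dx b$. Then $\dot m=\delta m$ and $\dot S=\delta(2b-S)>0$, whence
\[
\frac{\dot\Theta}\Theta=\frac{\delta K}{S(1+S)},\qquad K=2S^2+3S-2b.
\]
We need the following values, rounded to five decimals.
\[
\begin{array}{c|ccc}
b&m&\delta&\Theta\\\hline
1/2&0.68269&0.70887&2.06697\\
1&0.84270&0.49259&2.10970\\
4&0.99532&0.04153&2.02426
\end{array}
\]
In particular, $K(1/2)>0.04$. At a zero of $K$ we have $\dot K=2S^2(2-3S-4S^2)$, and the last factor decreases strictly in $b$. So once $K$ has become negative, it cannot become positive again. Hence the minimum of $\Theta$ on a compact subinterval of $[1/2,\infty)$ is attained at an endpoint.

(c) For $b\leq4$, the claim is that $\Theta>2$. For $b>4$, the tail bound $1-m\leq e^{-b}/\sqrt{\pi b}=\delta m/(2b)$ gives $m^{-2}\leq(1+\delta/8)^2<1+\delta/(4S)$.
\end{proof}

The next lemma is an analogue of Ball's integral inequality \cite{B86}. In its first case we dominate $G$ by a Gaussian above a fixed level; compare \cite[Corollary~10]{BE}.

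\begin{lemma}\label{lem:integral}
If $s\geq1/x_0$, then $I(s)<L$.
\end{lemma}

\begin{proof}
The law of $X$ is a mixture of uniform laws on symmetric subintervals of $[-1,1]$. Therefore $G\geq\sinc\geq0$ on $[0,\pi]$.

Suppose that $b\leq4$. On $[\pi,\infty)$ we have $-0.22\leq\sinc\leq0.13$. The function $G$ vanishes at infinity and equals $\delta\sinc$ at its positive critical points. It follows that $G\geq-0.22\delta$. It also follows that if $t>\pi$ and $G(t)>0.13$, then $G>0.13$ on $[\pi,t]$. So whenever $t>0$ and $G(t)>0.13$, we have $G\geq\sinc$ on $[0,t]$, and \eqref{eq:ode} gives $G(t)\leq\Gamma(t):=e^{-\sigma^2t^2/2}$. Thus $|G|\leq\max(\Gamma,y)$, where $y=0.16$ for $b\leq1$ and $y=0.13$ for $b>1$. Define $T>0$ by $\Gamma(T)=y$. For $s\geq2$,
\begin{equation}\label{eq:level}
|G|^s-y^{s-2}G^2\leq(\Gamma^s-y^{s-2}\Gamma^2)\mathbf 1_{[-T,T]}.
\end{equation}
Moreover,
\[
\frac\sigma{\sqrt\pi}\int_\R G^2=\frac{I(2)}L\leq\sqrt{\frac2\Theta}<1-\frac{y^2}{\sqrt{2\pi\log(1/y)}}\leq\erf(\sigma T)=\frac\sigma{\sqrt\pi}\int_{-T}^T\Gamma^2.
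\]
The two sides of the strict inequality are separated by $0.99$ if $b\leq1$, and by $0.9951$ if $b>1$. Integrating \eqref{eq:level}, we get $\int_\R|G|^s<\int_\R\Gamma^s$, as required.

Suppose now that $b>4$ and $s\geq4$. Put $Z(s)=\int_\R|G|^s$. Integration by parts and \eqref{eq:ode} give
\[
Z(s)=s\sigma^2\int_\R t^2|G|^s\,\dx t+\frac{s\delta}b\int_0^\infty t^2|G|^{s-2}G\,(G-\sinc)\,\dx t.
\]
On $[0,\pi]$, the last integrand is nonnegative, and $G(t)\geq e^{-t^2/(4b)}>1/2$ by \eqref{eq:ode}. Since $\sinc<1/4$ on $[5/2,3]$, this interval contributes at least $1.5\cdot2^{-s}$ to the integral. For $t>\pi$, the integrand is negative only if $G$ lies between $0$ and $\sinc$, so it is at least $-t^{2-s}/4$. This range contributes at least $-(4/\pi)2^{-s}$. Hence the probability density $|G|^s/Z$ has variance less than $1/(s\sigma^2)$. Gaussians maximize entropy for a given variance, so
\[
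\log Z-\frac{sZ'}Z<\frac12\log\frac{2\pi e}{s\sigma^2}.
\]
This says that $\Psi-s\Psi'<0$. Thus $\Psi(s)/s$ increases strictly on $[4,\infty)$. Its limit is $0$, so $\Psi<0$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Assume first that all $x_j\leq x_0$. Following Ball \cite{B89}, we combine Fourier inversion with the geometric Brascamp--Lieb inequality. The latter states that $\int_{\R^k}\prod_jf_j(\xi\cdot v_j/\|v_j\|)^{x_j}\,\dx\xi\leq\prod_j(\int_\R f_j)^{x_j}$ for integrable $f_j\geq0$, zero vectors being omitted. With $f_j(t)=|G(\sqrt{x_j}\,t)|^{1/x_j}$, we obtain
\begin{equation}\label{eq:BL}
\log\frac{A(H)}{L^k}\leq\sum_j\varphi(x_j)<0,\qquad\varphi(x)=x\Psi(1/x),\quad\varphi(0)=0.
\end{equation}

Let $M_k$ be the supremum of $A(H)$ over all $n$ and all $H$ of codimension $k$. It is finite, since log-concave densities on $\R^k$ with covariance $\sigma^2\Id$ are uniformly bounded. Suppose that $x_1>x_0$. The density of $X_1$ is at most $1/m$ times that of a centred Gaussian of variance $\sigma^2/S$. Replacing $X_1$ by this Gaussian in $\sum_jX_jv_j$ gives a random vector $Y$ with covariance $\sigma^2\Sigma$, where $\Sigma=\Id+(\delta/S)v_1v_1^T$. By the central limit theorem, $\Sigma^{-1/2}Y$ is a weak limit of sums $\sum_jX_jv_j'$ with $\sum_jv_j'v_j'^T=\Id$. Its density is therefore at most $M_k$, and
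\[
A(H)\leq\frac{M_k}{m\sqrt{\det\Sigma}}\leq\vartheta M_k,\qquad\vartheta=\frac1{m\sqrt{1+x_0\delta/S}}<1.
\]
So $M_k\leq\max(L^k,\vartheta M_k)$. Hence $M_k\leq L^k$, and the first claim follows.

By \eqref{eq:laplace}, $\varphi(x)=\varphi_0(x)+O(x^4)$ with $\varphi_0(x)=-\frac{3\kappa}8x^2+c_2x^3$. The measure of the diagonal section of $B^q_\infty$ differs from $I(q)$ by an exponentially small amount. Hence a product of $k$ diagonal sections of cubes of dimensions $n/k+O(1)$ satisfies
\[
\log(A/L^k)=n\varphi_0(\eps)+O(\eps^3)=F_0+O(\eps^3).
\]
In particular, a maximal subspace has all $x_j\leq x_0$ when $n$ is large. There are $c,C>0$ such that, for small $\eps$ and all $x\in[0,x_0]$,
\[
\varphi(x)\leq\varphi_0(\eps)+\varphi_0'(\eps)(x-\eps)-c(x-\eps)^2+C\eps^4.
\]
In a fixed neighbourhood of $0$, this follows from $\varphi_0''(0)<0$ and $x^4\leq8(x-\eps)^4+8\eps^4$. Outside it, $\varphi$ is bounded above by a negative constant. Summing over $j$ and using \eqref{eq:BL} proves the remaining claims.
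\end{proof}

\section{The matrix problem}\label{sec:matrix}
We regard the support of a matrix as a bipartite graph on its rows and columns. The Euclidean algorithm was used by Loukaki \cite{Lo} and by Etkind and Lev \cite{EL} to construct matrices of smallest support with constant row sums and constant column sums. In our problem the column sums are only penalized, and this can stop the algorithm early.

\begin{theorem}\label{thm:matrix}
Let $n\geq k$. Up to the order of the rows, the minimizers of $\cE$ with $n+k$ rows are obtained from those with $n$ rows by appending an identity block. In particular, $\cE_*$ depends only on $k,r,\kappa$. If $b$ is not exceptional, then the following hold.
\begin{enumerate}
\item[(a)] The minimizer $p^*$ is unique up to permutations of rows and columns.
\item[(b)] Its support is a forest. It consists of $r_\ell-r_{\ell+1}$ trees with $n_\ell$ rows and $k_\ell$ columns, and $r_{\ell+1}$ trees with $n_\ell+n_{\ell-1}$ rows and $k_\ell+k_{\ell-1}$ columns.
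\item[(c)] For all matrices $p$ with row sums $1$,
\[
\cE(p)=\cE_*+\sum_{p^*_{ji}=0}g_{ji}p_{ji}+Q(p-p^*),
\]
where $g_{ji}\geq c$ and $Q$ is a quadratic form. If $\eta$ has row sums $0$ and vanishes off the support of $p^*$, then $Q(\eta)\geq c\sum\eta_{ji}^2$. Here $c>0$ is independent of $n$.
\end{enumerate}
\end{theorem}

We embed the problem in a family that is closed under transposition. Let $\alpha,\beta\geq0$ and $\rho,\tau\in\R$ satisfy $\min(\alpha,\beta)<1$ and $W:=\rho\beta+\tau\alpha>0$. We minimize
\[
J(p)=\frac1\alpha\sum_j(R_j-\rho)^2+\frac1\beta\sum_i(C_i-\tau)^2-\sum_{j,i}p_{ji}^2
\]
over nonnegative $n\times k$ matrices, where $R_j$ and $C_i$ are the row and column sums. If $\alpha=0$, the first term stands for the constraints $R_j=\rho$, and similarly if $\beta=0$. Minimizers exist because $\sum p_{ji}^2\leq\min(\sum R_j^2,\sum C_i^2)$. At a minimizer, the first-order conditions provide numbers $U_j,V_i$ with
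\begin{equation}\label{eq:kkt}
\begin{gathered}
R_j=\rho+\alpha U_j,\qquad C_i=\tau+\beta V_i,\qquad U_j+V_i\geq0,\\
p_{ji}=U_j+V_i\quad\text{whenever }p_{ji}>0.
\end{gathered}
\end{equation}
The zero matrix is not a minimizer when $n,k\geq1$, as it would give $\alpha\beta(U_j+V_i)=-W$. We call a minimizer \emph{strict} if \eqref{eq:kkt} can be satisfied with $U_j+V_i>0$ for all $j,i$.

\begin{lemma}\label{lem:leaf}
If $n\geq k$, then each column of a minimizer of $J$ contains a positive entry that is the only positive entry of its row.
\end{lemma}

\begin{proof}
We start with two exchange rules. Both also hold with rows and columns interchanged.

(i) \emph{If $a=p_{ji}>0$ is a largest entry of its column and $R_j\leq C_i$, then $a=R_j$.} Suppose that $E=R_j-a>0$. Choose $0\leq y_l\leq p_{li}$ for $l\neq j$ with $\sum y_l=E$. For $l\neq j$ and $h\neq i$, subtract $y_l$ from $p_{li}$ and add $y_lp_{jh}/E$ to $p_{lh}$. Then concentrate row $j$ in column $i$. All row and column sums are preserved. With $Y=\sum y_l^2\leq E^2$ and $Z=\sum_{h\neq i}p_{jh}^2\leq E^2$, the sum of the squared entries grows by at least
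\[
\frac{(E^2-Y)(E^2-Z)}{E^2}+2\sum_{l\neq j}y_l(a-p_{li}+y_l)>0.
\]
This contradicts minimality.

(ii) \emph{If $a$ is a positive entry of column $i$, then $C_i-a\leq\min C$.} Otherwise $\beta>0$, and moving $a$ along its row into a column with smallest sum decreases $J$.

An entry that is the only positive one in both its row and its column may be deleted together with this row and column. What remains is a minimizer of a smaller size. So assume that there is no such entry.

Suppose that $\max R>\min C$. Choose $j$ with $U_j$ maximal, so that $R_j=\max R$. Let $a=p_{ji}$ be a largest entry of row $j$. By \eqref{eq:kkt}, it is also largest in column $i$. Thus $a=\min(R_j,C_i)$ by (i), and $R_j\neq C_i$ by our assumption. If $a=R_j<C_i$, then (ii), applied to another positive entry of column $i$, gives $\max R\leq\min C$. Hence $a=C_i<R_j$, and (ii) for rows gives
\[
\min C\leq a\leq\min R<\max R.
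\]
If we also had $\max C>\min R$, then by symmetry $\min R\leq\min C<\max C$. So $a=\min R$ and $\alpha,\beta>0$. Move all entries of row $j$ except $a$, along their columns, into a row with sum $a$. This interchanges two row sums and does not decrease the sum of the squared entries, so it produces another minimizer. The numbers $p_{ji}$ and $C_i$ are unchanged, while $R_j$ has changed. This contradicts \eqref{eq:kkt}.

Therefore $\max R\leq\min C$ or $\max C\leq\min R$. Since $n\geq k$ and $\sum R_j=\sum C_i>0$, the second alternative implies the first. Now (i) applies to every column.
\end{proof}

\begin{lemma}\label{lem:step}
Let $n\geq k$.
\begin{enumerate}
\item[(a)] Let $\alpha<1$, and put $\beta'=\beta+\frac\alpha{1-\alpha}$ and $\tau'=\tau-\frac\rho{1-\alpha}$. Up to the order of the rows, the minimizers are obtained from the minimizers $p'$ of size $(n-k)\times k$ with parameters $(\alpha,\beta',\rho,\tau')$ by appending the diagonal block with entries
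\[
P_i=\frac{\rho-\alpha V_i}{1-\alpha}>0,\qquad V_i=\frac{C_i'-\tau'}{\beta'}.
\]
Here $C_i'$ are the column sums of $p'$. The result is strict if $p'$ is strict or has no rows.
\item[(b)] Let $\alpha>1$. Up to the order of the rows, the minimizer is unique, and it consists of a positive multiple of the identity and $n-k$ zero rows. It is strict.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:leaf}, a minimizer consists of a diagonal block with entries $P_i>0$ and a matrix $p'$ with $n-k$ rows.

(a) Note that $\beta'>0$ and $\rho\beta'+\tau'\alpha=W$. The terms of $J$ that involve $P_i$ add up to
\[
\frac{1-\alpha}\alpha\Big(P_i-\frac\rho{1-\alpha}\Big)^2+\frac1\beta(P_i+C_i'-\tau)^2-\frac{\rho^2}{1-\alpha}.
\]
The minimum over $P_i\in\R$ is $(C_i'-\tau')^2/\beta'-\rho^2/(1-\alpha)$, and it is attained only at the stated value. This includes the cases $\alpha=0$ and $\beta=0$. It remains to check positivity and strictness when $p'$ is a minimizer. Keep its multipliers, and give the $i$th new row the multiplier $U=P_i-V_i$. Then the equalities in \eqref{eq:kkt} hold.

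If $p'_{ji}>0$ for some $j$, then $(1-\alpha)P_i=R_j-\alpha p'_{ji}$. So $P_i\geq p'_{ji}>0$ and $U\geq U_j$, and strictness is inherited from row $j$. If column $i$ of $p'$ vanishes, then $(1-\alpha)P_i=W/\beta'>0$ and $V_i=\min V$. So $U+V_h\geq P_i>0$ for every $h$.

(b) Moving a positive entry $a=p'_{ji}$ onto $P_i$ changes $J$ by $2a(P_i+a-R_j)/\alpha-2aP_i<0$. Hence $p'=0$, and \eqref{eq:kkt} gives $P_i=P:=W/(\alpha+\beta-\alpha\beta)$. The sum $U_j+V_i$ equals $P$ in a nonzero row and $P(1-1/\alpha)$ in a zero row.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
We have $\cE=\kappa(n+J)$ for $(\alpha,\beta,\rho,\tau)=(0,\kappa,1,n/k)$. Lemma~\ref{lem:step}(a) gives the first assertion, and appending an identity block does not change $\cE$.

Put $t_{-2}=\kappa$. At stage $\nu=0,\dots,\ell$, we have a problem of size $r_{\nu-1}\times r_\nu$ with $\alpha=t_{\nu-1}<1$ and $\beta=t_{\nu-2}$. We apply Lemma~\ref{lem:step}(a) $a_\nu$ times, which turns $\beta$ into $t_\nu$, and then transpose. If $\ell=D$, no entries remain after stage $\ell$. Otherwise $t_\ell>1$, and Lemma~\ref{lem:step}(b) solves the remaining problem of size $r_\ell\times r_{\ell+1}$. This proves (a) and shows that $p^*$ is strict.

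Each application of Lemma~\ref{lem:step}(a) joins one removed row to each current column, together with everything that was joined to that row before. By \eqref{eq:convergents}, at the end of stage $\nu$ each of the $r_\nu$ current columns is the root of a tree containing $n_\nu$ rows and $k_\nu$ columns of $p^*$. The final step matches the $r_{\ell+1}$ remaining trees of stage $\ell-1$ to distinct trees of stage $\ell$. This proves (b).

Expanding $\cE$ at $p^*$ and using \eqref{eq:kkt} gives the identity in (c), with $g_{ji}=2\kappa(U_j+V_i)>0$ and $Q(\eta)=\sum_i(\sum_j\eta_{ji})^2-\kappa\sum\eta_{ji}^2$. On the stated space, $Q\geq0$ by minimality. A nonzero null vector would give a segment of minimizers, contrary to (a). Finally, appending an identity block changes neither this space nor the set of values $g_{ji}$.
\end{proof}

\section{The third-order expansion}\label{sec:expansion}
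For vectors $z_1,\dots,z_n$ that span $\R^k$, put
\[
H(z)=\Big\{x\in\R^n\colon\sum_jx_jz_j=0\Big\},\qquad F(z)=\log\frac{A(H(z))}{L^k}.
\]
Applying the same invertible matrix to all $z_j$ does not change $H(z)$. We allow complex vectors in order to estimate derivatives by Cauchy's inequality. The product $a\cdot a'=\sum a_ia_i'$ is bilinear, $\|\cdot\|$ is the Hermitian norm, and $\|z\|_2^2=\sum_j\|z_j\|^2$. A \emph{frame} is a sequence $w$ with $\eps\sum_jw_jw_j^T=\Id$.

With $z\in(\C^k)^n$ we associate
\[
s_j=\frac{z_j\cdot z_j-1}{\sqrt\eps},\qquad p_{ji}=\frac{z_{ji}^2}{z_j\cdot z_j}.
\]
We call $z$ \emph{axial} if there is a partition $\cI_1,\dots,\cI_k$ of the indices such that, for all $i$, the quantities
\begin{equation}\label{eq:axial}
|\cI_i|-\frac nk,\qquad\sum_{j\in\cI_i}\|z_j-e_i\|^2,\qquad\sum_{j\in\cI_i}(z_j-e_i),\qquad\|s\|_2\qquad\text{are }O(1),
\end{equation}
and in addition $\sum_{j\in\cI_i}s_j=O(1)$. All estimates below are uniform once these bounds are fixed.

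For bounded $w_j\in\C^k$ and a standard Gaussian vector $g$ in $\R^k$, define
\[
\widetilde F(w)=\log\E\Big[\mathbf 1_{\{\|g\|\leq\log n\}}\exp\sum_j\psi(\sqrt\eps\,g\cdot w_j)\Big].
\]
The exponent is $O(\eps\|g\|^4)=o(1)$, so $\widetilde F$ is bounded and holomorphic for large $n$. If $w$ is a real frame with $\|w_j\|^2\leq2$, then Fourier inversion and \eqref{eq:psi} give
\begin{equation}\label{eq:tail}
e^{F(w)}-e^{\widetilde F(w)}=(2\pi)^{-k/2}\int_{\|\xi\|>\log n}\prod_jG(\sqrt\eps\,\xi\cdot w_j/\sigma)\,\dx\xi.
\end{equation}
Since $\sum_j(\xi\cdot w_j)^2=n\|\xi\|^2/k$, we have
\begin{equation}\label{eq:spread}
\big|\{j\colon(\xi\cdot w_j)^2\geq\|\xi\|^2/(2k)\}\big|\geq\frac n{4k}.
\end{equation}
By \eqref{eq:decay}, the product in \eqref{eq:tail} is at most $(1+c\|\xi\|^2/n)^{-cn}$ in absolute value, even if two factors are omitted. Also $|G'|,|G''|\leq1$. Hence the integral in \eqref{eq:tail} and its partial derivatives in $w$ of order at most two are $O(n^{-N})$ for every $N$.

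\begin{theorem}\label{thm:expansion}
Let $z$ be axial, and let $w_j=(\eps\sum_lz_lz_l^T)^{-1/2}z_j$. Then $w_j=z_j+O(\eps)$ and
\begin{equation}\label{eq:expansion}
\widetilde F(w)=F_0-\frac{3\kappa}8\eps^3\Big(\sum_js_j^2+\cE(p)+O(\sqrt\eps)\Big).
\end{equation}
For real $z$, the same formula holds for $F(z)$. After sign changes of the coordinates, every maximal subspace is $H(z)$ for a real axial $z$.
\end{theorem}

For a frame $w$, put $d_j=w_j\cdot w_j-1$, $\mu_w=\eps\sum_j\delta_{w_j}$, and
\[
\Delta(w)=\eps\sum_{j,l}\Omega(w_j,w_l),\qquad\Omega(a,a')=(a\cdot a')^2\big((a\cdot a)(a'\cdot a')-(a\cdot a')^2\big).
\]
A similar angular defect, formed from $H$ rather than $H^\perp$, is used in \cite{Vu}. Let $\mu_0=\sum_i\delta_{e_i}$.

\begin{lemma}\label{lem:cumulants}
There is a fixed polynomial $\Pi$ in the moments of a measure such that, for bounded frames with $\sum|d_j|^2=O(\eps)$,
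\[
\widetilde F(w)=F_0-\frac{3\kappa}8\eps^3\Big(\frac1\eps\sum_jd_j^2+\frac\kappa2\Delta(w)\Big)+\eps^3\big(\Pi(\mu_w)-\Pi(\mu_0)\big)+O(\eps^4).
\]
\end{lemma}

\begin{proof}
Let $\psi_q$ be the coefficient of $t^q$ in $\psi$, and let $Y_q=\psi_q\int(g\cdot a)^q\,\dx\mu_w(a)$. The exponent in the definition of $\widetilde F$ is $\eps Y_4+\eps^2Y_6+\eps^3Y_8+O(\eps^4\|g\|^{10})$. Taylor's formula gives
\[
\widetilde F(w)=\eps\,\E Y_4+\eps^2\big(\E Y_6+\tfrac12\Var Y_4\big)+\eps^3\Pi(\mu_w)+O(\eps^4),
\]
where $\Var Y=\E Y^2-(\E Y)^2$. With $\mu_0$ in place of $\mu_w$, this is the Laplace expansion of $F_0$. Since $\sum d_j=0$,
\[
\E Y_4=-\frac{3\kappa}8\Big(k+\eps\sum_jd_j^2\Big),\qquad\E Y_6=15\psi_6k+O(\eps^2).
\]
By Wick's formula, the covariance of $(g\cdot a)^4$ and $(g\cdot a')^4$ is
\[
96(a\cdot a)(a'\cdot a')(a\cdot a')^2-24\,\Omega(a,a').
\]
The matrix $T=\sum_jd_jw_jw_j^T$ is $O(1)$, and $\tr T=\sum d_j^2=O(\eps)$. Therefore
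\[
\frac12\Var Y_4=\frac{3\kappa^2}4\tr\big((\Id+\eps T)^2\big)-\frac{3\kappa^2}{16}\eps\Delta(w)=\frac{3\kappa^2}4k-\frac{3\kappa^2}{16}\eps\Delta(w)+O(\eps^2).
\]
Subtracting the expansion of $F_0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:gauge}
Let a real $z$ satisfy \eqref{eq:axial}, and let $\cJ_i\subset\cI_i$ with $|\cI_i\setminus\cJ_i|=O(1)$. After applying a suitable matrix $\Id+O(\eps)$ to all $z_j$, the sequence is axial and
\[
\sum_{j\in\cJ_i}z_j\in\R e_i,\qquad\sum_{j\in\cJ_i}s_j=0\qquad(1\leq i\leq k).
\]
\end{lemma}

\begin{proof}
Matrices of the form $\Id+O(\eps)$ preserve \eqref{eq:axial}. The mean of the $z_j$ over $\cJ_i$ is $e_i+O(\eps)$, and we first map these means to the vectors $e_i$. Next we apply a positive diagonal matrix. The conditions $\sum_{\cJ_i}s_j=0$ form a linear system for the squares of its entries, with matrix $\Id+O(\eps)$ and right-hand side $(1,\dots,1)$.
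\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
By \eqref{eq:axial} and Taylor's formula, each fixed polynomial $f$ satisfies
\begin{equation}\label{eq:moments}
\sum_jf(z_j)=\frac1\eps\sum_if(e_i)+O(1).
\end{equation}
So $M=\sum_jz_jz_j^T-\eps^{-1}\Id$ is bounded, and $w_j=z_j+O(\eps)$. Thus \eqref{eq:moments} also holds for $w$, and $\Pi(\mu_w)-\Pi(\mu_0)=O(\eps)$. For $j\in\cI_i$,
\[
d_j=z_j\cdot(\Id+\eps M)^{-1}z_j-1=\sqrt\eps\,s_j-\eps M_{ii}+O(\eps\|z_j-e_i\|+\eps^2).
\]
We use $\sum_{\cI_i}s_j=O(1)$ and the Cauchy--Schwarz inequality to get $\sum|d_j|^2=O(\eps)$ and
\begin{gather*}
\frac1\eps\sum_jd_j^2=\sum_js_j^2+\sum_iM_{ii}^2+O(\sqrt\eps),\\
M_{ii}=\sum_jp_{ji}(1+\sqrt\eps\,s_j)-\frac nk=\sum_jp_{ji}-\frac nk+O(\sqrt\eps).
\end{gather*}
The polynomial $f(a)=\sum_i\Omega(e_i,a)=(a\cdot a)^2-\sum_ia_i^4$ vanishes to second order at every $e_i$. Each moment of $\mu_w-\mu_0$ is $O(\eps)$. Expanding $\Delta(w)=\eps^{-1}\iint\Omega\,\dx\mu_w\,\dx\mu_w$ around $\mu_0$, we obtain
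\[
\Delta(w)=2\sum_jf(w_j)+O(\eps)=2\sum_j\Big(1-\sum_ip_{ji}^2\Big)+O(\sqrt\eps).
\]
Lemma~\ref{lem:cumulants} now gives \eqref{eq:expansion}, and \eqref{eq:tail} transfers it to $F$.

Let $H$ be maximal, and take the real frame $w_j=v_j/\sqrt\eps$. Theorem~\ref{thm:bound} gives $\sum d_j^2=O(\eps)$ and $F(w)=F_0+O(\eps^3)$. Hence $\Delta(w)=O(1)$ by Lemma~\ref{lem:cumulants}. Let $\phi_{jl}$ be the angle between $w_j$ and $w_l$. By Markov's inequality, all but $n/(8k)$ indices $j$ satisfy
\[
\sum_l\cos^2\phi_{jl}\sin^2\phi_{jl}=O(1).
\]
By \eqref{eq:spread}, we can choose such indices $j_1,\dots,j_k$ so that each $w_{j_i}$ has distance at least $(2k)^{-1/2}$ from the span of its predecessors. The determinant of these vectors is bounded away from $0$. So for every $l$ there is an $i$ with $|\cos\phi_{j_il}|\geq c>0$. Assign $l$ to one such class $\cI_i$, and change the sign of $w_l$ if this cosine is negative. Then $\sum_{l\in\cI_i}\sin^2\phi_{j_il}=O(1)$. Writing $\bar w_i$ for the mean over $\cI_i$ (zero if the class is empty), we conclude that
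\[
\sum_{l\in\cI_i}\|w_l-\bar w_i\|^2=O(1),\qquad\eps\sum_i|\cI_i|\,\bar w_i\bar w_i^T=\Id+O(\eps).
\]
After an orthogonal transformation, therefore, $(\eps|\cI_i|)^{1/2}\bar w_i=e_i+O(\eps)$. As $\sum|d_l|=O(1)$, we also have $|\cI_i|\,\|\bar w_i\|^2=|\cI_i|+O(1)$. Thus $|\cI_i|=n/k+O(1)$ and $\bar w_i=e_i+O(\eps)$. So $w$ satisfies \eqref{eq:axial}, and Lemma~\ref{lem:gauge} makes it axial.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:value}}\label{sec:proof}
A stochastic matrix $p$ is a convex combination of vertices of the polytope of stochastic matrices with the same column sums. Such a vertex $q$ has at most $n+k-1$ positive entries, so all but at most $k-1$ of its rows are standard basis vectors. The mean of $\cE(q)+\kappa\|q-p\|_2^2$ in this convex combination is $\cE(p)$. Hence some vertex satisfies
\begin{equation}\label{eq:vertex}
\cE(q)+\kappa\|q-p\|_2^2\leq\cE(p).
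\end{equation}
In particular, $p^*$ is itself a vertex. Put $\theta_{ji}=(p^*_{ji})^{1/2}$ and $\cJ_i=\{j\colon\theta_j=e_i\}$. Then $|\cJ_i|=n/k+O(1)$, and $\theta$ is axial with $s=0$.

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The independence of $\cE_*$ from $n$ is part of Theorem~\ref{thm:matrix}. Theorem~\ref{thm:expansion} gives the lower bound for the maximum when applied to $\theta$, and the upper bound when applied to a maximal subspace.

The proof of Theorem~\ref{thm:bound} used only that $H$ is at least as good as a balanced product of diagonal sections. It therefore shows that the largest such product has blocks of sizes $n/k+O(1)$. This product is $H(z)$ for an axial $z$ consisting of basis vectors, and the least value of $\cE$ on such matrices is $r(k-r)/k$. If $r\neq0$, take a matrix attaining this value and split one entry of a column with sum $\lceil n/k\rceil$ equally with a column with sum $\lfloor n/k\rfloor$. This changes $\cE$ by $(\kappa-1)/2$.
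\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that maximal subspaces are close to $H(\theta)$. Consider any sequence of maximal subspaces $H(z)$, with $z$ real and axial and $n\to\infty$. Comparing $z$ with $\theta$ in \eqref{eq:expansion} gives $\|s\|_2\to0$ and $\cE(p)\to\cE_*$. For $q$ as in \eqref{eq:vertex}, we get $\|q-p\|_2\to0$ and $\cE(q)\to\cE_*$.

Each $e_i$ occurs $n/k+O(1)$ times as a row of $q$. Deleting identity blocks thus reduces $q$ to a matrix of fixed size. By compactness and Theorem~\ref{thm:matrix}, we may permute rows and columns so that $\sum|q_{ji}-p^*_{ji}|\to0$. Hence $\|p-p^*\|_2\to0$, and the column sums of $p-p^*$ tend to $0$. Since $\cE(p)\to\cE_*$, it follows that
\[
\sum_i\sum_{j\in\cJ_i}(1-p_{ji})\leq\sum_i\sum_{j\in\cJ_i}\Big(1-\sum_hp_{jh}^2\Big)\to0.
\]
Consequently, $\sum_{j,i}(|z_{ji}|-\theta_{ji})^2\to0$.

The support of $p^*$ is a forest, so we can change the signs of rows and columns of $z$ to make all entries on it positive. This preserves \eqref{eq:axial}. Indeed, we may change the sign of column $i$ together with those of the rows in $\cI_i$, and after that only $O(1)$ rows remain to be changed. Now $\|z-\theta\|_2\to0$. By reassigning $O(1)$ indices we may assume that $\cJ_i\subset\cI_i$. Apply Lemma~\ref{lem:gauge}, which moves $z$ by $O(\sqrt\eps)$ in the norm $\|\cdot\|_2$. We can then write
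\begin{equation}\label{eq:chart}
z_j=(1+\sqrt\eps\,s_j-h_j\cdot h_j)^{1/2}\,\theta_j+h_j,
\end{equation}
where $(s,h)$ belongs to the linear space
\[
\mathcal V=\Big\{(s,h)\colon h_j\cdot\theta_j=0\text{ for all }j,\quad\sum_{j\in\cJ_i}s_j=0\text{ and }\sum_{j\in\cJ_i}h_j=0\text{ for all }i\Big\}.
\]
Here $\|h\|_2\to0$, and \eqref{eq:expansion} shows again that $\|s\|_2\to0$.

Next we prove that $F$ is strictly concave on a ball $\mathcal B\subset\mathcal V$ about $0$ whose radius is independent of $n$. On the ball of radius $1/2$ in the complexification of $\mathcal V$, formula \eqref{eq:chart} defines an axial sequence that depends holomorphically on $(s,h)$. Let $\Phi(h)$ be the value of $\cE(p)$ at $s=0$. This function is holomorphic and uniformly bounded on the set of all $h$ with $h_j\cdot\theta_j=0$ and $\|h\|_2<3/4$. The matrix $p$ at $(s,h)$ equals the one at $(0,h')$, where $h_j'=(1+\sqrt\eps\,s_j)^{-1/2}h_j$. Hence \eqref{eq:expansion} becomes
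\begin{equation}\label{eq:concave}
\frac8{3\kappa\eps^3}\big(F_0-\widetilde F(w)\big)=\sum_js_j^2+\Phi(h)+O(\sqrt\eps).
\end{equation}
We apply Cauchy's inequality along complex lines, which involves no dimensional constant. On the ball of radius $1/4$, the Hessian of the error term is $O(\sqrt\eps)$ and the third derivative of $\Phi$ is $O(1)$, both in operator norm. By Theorem~\ref{thm:matrix}(c), the quadratic Taylor term of $\Phi$ at $0$ is
\[
\sum_{p^*_{ji}=0}g_{ji}h_{ji}^2+4Q\big((\theta_{ji}h_{ji})_{j,i}\big).
\]
For real $h$, this is at least $c'\|h\|_2^2$ with $c'>0$ independent of $n$, because the positive entries of $\theta$ take only finitely many values. Thus the right-hand side of \eqref{eq:concave} is uniformly convex on a fixed real ball $\mathcal B$. The derivatives of $w$ and $\widetilde F(w)$ of order at most two in $(s,h)$ are polynomially bounded in $n$. By the estimate after \eqref{eq:tail}, the Hessian of $F-\widetilde F$ is $O(n^{-N})$ for every $N$. So $F$ is strictly concave on $\mathcal B$ for large $n$.

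For large $n$, every maximal subspace is equivalent under a symmetry of the cube to one represented in $\mathcal B$. Since $F$ has only one maximum point in $\mathcal B$, uniqueness follows. Let $z$ correspond to this point.

Any signed permutation of the rows and columns that fixes $\theta$ preserves $\mathcal B$ and $F$, and so it fixes $z$. The permutations of $\cJ_i$, together with the equations of $\mathcal V$, give $z_j=e_i$ for $j\in\cJ_i$. If $r=0$, this accounts for all rows. Changing the signs of all rows and columns of one tree of the support of $p^*$ also fixes $\theta$. Hence $z_{ji}=0$ whenever row $j$ and column $i$ lie in different trees. The section is therefore a product with one factor for each tree, and Theorem~\ref{thm:matrix}(b) gives the dimensions and codimensions.

Finally, the orthogonal projection onto $H(z)^\perp$ has entries
\[
\eps\,w_j\cdot w_l=\eps\big(\theta_j\cdot\theta_l+o(1)\big).
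\]
For large $n$, such an entry is nonzero whenever rows $j$ and $l$ of $p^*$ have positive entries in a common column. A product decomposition makes this projection block diagonal, so it cannot separate two rows of the same tree. Thus all the factors are indecomposable.
\end{proof}

\end{document}
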